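# Sharp Radius Conditions for the Convergence of Sharpness-Aware Minimization on Nonsmooth Subanalytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Khanh, Luong, Mordukhovich and Tran (2024) established the fundamental convergence properties of Sharpness-Aware Minimization (SAM) for functions with a Lipschitz gradient. That assumption excludes ReLU networks. We analyze bounded runs of SAM on locally Lipschitz subanalytic losses, with arbitrary perturbation directions, nonincreasing radii $\rho_k$, and nonincreasing nonsummable stepsizes $t_k$.

After step $k$, the loss never rises by more than $C(t_k+\rho_k)$. With a small constant radius $\rho$ and vanishing stepsizes, it ends within $C\rho$ of a single stationary value. If $\sum t_k^2<\infty$ and $\sum t_k\rho_k<\infty$, the iterates converge to a stationary point. If the loss is a sum of $p$th powers of residuals, with $p\ge1$ rational, and tends to zero, the radius condition relaxes to $\sum t_k\rho_k^p<\infty$. These radius conditions are exact: for square-summable stepsizes and vanishing radii that violate them, SAM itself has bounded nonconvergent runs on a semialgebraic function of four variables. The convergence theorems extend to mini-batch SAM with reshuffling and momentum.

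## 1 Introduction

We consider the problem

$$\text{minimize}\quad f(x)=f_1(x)+\dots+f_m(x)\quad\text{over }x\in\mathbb R^n,$$

where the $f_i$ are locally Lipschitz but need not be differentiable or convex. Sharpness-Aware Minimization (Foret et al., 2021) and its normalized variants take the form

$$x^{k+1}=x^k-t_kg^k,\qquad g^k\in\partial f\Big(x^k+\rho_k\frac{d^k}{\|d^k\|}\Big),\tag{1}$$

where $\partial f$ is the Clarke subdifferential. SAM chooses $d^k\in\partial f(x^k)$. RSAM (Liu et al., 2022), VaSSO (Li and Giannakis, 2023) and F-SAM (Li et al., 2024) use other directions.

### 1.1 Lack of convergence guarantees for SAM due to nonsmoothness

Khanh et al. (2024) asked whether these methods have the basic properties of a gradient method: stationary accumulation points, convergent function values, and convergent iterates. For nonconvex functions with an $L$-Lipschitz gradient, they gave a positive answer whose main radius condition is $\sum t_k\rho_k<\infty$. Convergence of the iterates required additional hypotheses of Kurdyka–Łojasiewicz (KL) type. Their argument starts from the estimate $\|g^k-\nabla f(x^k)\|\le L\rho_k$.

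For a ReLU network this estimate fails. An arbitrarily short perturbation can cross a kink and change the gradient by a fixed amount. The perturbation also cannot be treated as part of the discretization error, since it may be far longer than a step. For example, Khanh et al. propose $t_k=1/k$ and $\rho_k=Ck^{-0.001}$, and in practice the radius is usually constant.

### 1.2 Contributions

Table 1 summarizes the results. All of them concern bounded runs with nonincreasing parameters and $\sum t_k=\infty$, on the losses of Assumption 2.1.

| Setting | Conclusion | Statement |
|---|---|---|
| Any radii | $f(x^l)\le f(x^k)+C(t_k+\rho_k)$ for all $l\ge k$ | Theorem 3.2 |
| Small constant $\rho$, $t_k\to0$ | $f(x^k)$ ends within $C\rho$ of one stationary value | Theorem 3.2 |
| $\sum t_k(t_k+\rho_k)<\infty$ | $x^k$ converges to a stationary point | Theorem 3.4 |
| Loss of order $p$ tending to $0$, $\sum t_k(t_k+\rho_k)^p<\infty$ | $x^k$ converges to a global minimizer | Theorem 4.2 |
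| $\sum t_k^2<\infty$, $\rho_k\to0$, $\sum t_k\rho_k^p=\infty$ | SAM can fail to converge on a loss of order $p\ge1$ | Theorem 4.3 |

*Table 1: Convergence properties of SAM and its variants without smoothness.*

**Constant radius.** The bounds in the first two rows are linear in the radius, however degenerate the loss is. They do not deteriorate with the number of iterations, and their order is optimal.

**Vanishing radius.** The condition $\sum t_k\rho_k<\infty$ entered the smooth theory as a sufficient condition. For square-summable stepsizes, it turns out to be the exact condition for nonsmooth losses. At zero loss the exact condition depends on the exponent $p$ of the loss, even if the network is nonsmooth.

### 1.3 Importance of the Results

The theorems apply to networks with ReLU, max-pooling and analytic layers, and to the vectors that backpropagation returns. They also cover reshuffling and momentum, which Khanh et al. left for future work.

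The proofs use no one-step descent inequality. Their main tool, Lemma B.3, bounds the squared diameter of a curve, and the area it sweeps, by its motion along stratified Lipschitz vector fields. After one extra variable is added to the problem, this bound leads to the estimate on increases of the loss.

### 1.4 Related Works

**Convergence of SAM.** Si and Yun (2023) study a constant radius and exhibit a nonsmooth convex function on which SAM stays away from the minimizer. Adly and Le (2026) study stationarity floors for smooth functions, and Oikonomou and Loizou (2026) treat generalized smoothness. Park et al. (2025) show that large radii can create nonstationary attractors. Bartlett et al. (2023) and Wen et al. (2023) identify a drift of order $t\rho^2$ per step near smooth minima.

**Nonsmooth subgradient methods.** For vanishing perturbations, stationarity of accumulation points and convergence of values follow from the differential inclusion method (Benaïm et al., 2005; Davis et al., 2020; Bolte and Pauwels, 2021). We do not claim these two properties as new. Bolte et al. (2025) bound the effect of persistent additive errors by a problem-dependent power of the error.

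Convergence of the iterates is harder, and the KL inequality alone does not imply it (Ríos-Zertuche, 2022). The closest results are those of Lai and Song (2025) and Chzhen and Schechtman (2026). They prove it for the unperturbed subgradient method with stepsizes of order $1/k$. The use of Lipschitz stratifications for this question comes from these papers. Our results allow a radius unrelated to the stepsize, determine its exact threshold, and cover all nonincreasing square-summable stepsizes.

**Tame geometry.** Lipschitz stratifications are due to Mostowski (1985), with extensions by Parusiński (1988), Nguyen and Valette (2016), and Halupczok and Yin (2018). Treating a graph together with a coordinate hyperplane is familiar from Lipschitz contact equivalence (Ruas and Valette, 2011). Lemma B.7 combines the usual curve-selection proof of Łojasiewicz-type inequalities with a selection theorem of Fefferman and Shvartsman (2018).

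## 2 Preliminaries

We write $\mathbb B(x,r)$ for a closed Euclidean ball and $\mathbb B=\mathbb B(0,1)$. *Definable* refers to a fixed polynomially bounded o-minimal structure, such as the semialgebraic or the globally subanalytic sets. We use definable choice, monotonicity and uniform finiteness freely (van den Dries and Miller, 1996).

We also use uniform asymptotics (Miller, 1994). If $\psi(a,h)$ is definable, then for each $a$, as $h\downarrow0$, either $\psi(a,h)$ is eventually zero or $\psi(a,h)\sim ch^r$ with $c\ne0$. The exponent $r$ belongs to a finite set independent of $a$. Hence there is a constant $M$ such that, for every $a$,

$$|h\,\partial_h\psi(a,h)|\le M|\psi(a,h)|\quad\text{for all sufficiently small }h>0.\tag{2}$$

A *conservative field* for a locally Lipschitz function $f_i$ is a locally bounded set-valued map $D_i$, with closed graph and nonempty values, that obeys the chain rule

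$$(f_i\circ\gamma)'(s)=\langle g,\dot\gamma(s)\rangle\quad\text{for all }g\in D_i(\gamma(s))\tag{3}$$

at almost every time along every absolutely continuous curve $\gamma$ (Bolte and Pauwels, 2021).

**Assumption 2.1.** Each $f_i$ is locally Lipschitz and has a conservative field $D_i$. The restrictions of $f_i$ and $D_i$ to every ball are definable.

This holds for locally Lipschitz subanalytic functions with $D_i=\partial f_i$. It also holds for the backpropagation fields of the networks in Section 1.3, with squared, hinge or cross-entropy loss. Following Goldstein (1977), define

$$D^\rho(x)=\sum_{i=1}^m\operatorname{conv}D_i\big(\mathbb B(x,\rho)\big).$$

We call $x$ *stationary* if $0\in D^0(x)$. For $m=1$ and $D_1=\partial f$, this is Clarke stationarity.

A *stratification* of a closed set $X$ is a finite filtration by closed definable sets $X^0\subset X^1\subset\dots\subset X$ such that $M^j=X^j\setminus X^{j-1}$ is empty or a $C^1$ manifold of dimension $j$. Here $X^{-1}=\emptyset$. The *strata* are the connected components of the $M^j$. A vector field on $X$ is *stratified* if it is tangent to every stratum. We need three known results.

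**Theorem 2.2** (Bolte and Pauwels, 2021). *Under Assumption 2.1, every open ball has a finite definable partition such that (3) holds at every time along each $C^1$ curve contained in one member of the partition.*

This is their variational stratification theorem, applied after multiplying by a semialgebraic $C^1$ cutoff.

**Theorem 2.3** (uniform Lipschitz stratifications). *Every definable family of closed sets $X$ has a definable family of stratifications with the following properties. The local topological type of $X$ is constant along each stratum. Moreover, for some $\kappa>0$ independent of the parameter:*

**(E)** *If $q\in M^j$, $X^{j-1}\neq\emptyset$, and $w\in T_qM^j$ has norm at most $\kappa\operatorname{dist}(q,X^{j-1})$, then some $1$-Lipschitz stratified field $V$ on $X$ has $V(q)=w$.*

Existence with uniform constants is Theorem 1.3.5 of Halupczok and Yin (2018). Property (E) is the extension property of Lipschitz stratifications (Parusiński, 1988, Proposition 1.5), applied to the field equal to $0$ on $X^{j-1}$ and to $w$ at $q$.

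**Theorem 2.4** (Fefferman and Shvartsman, 2018). *There are $N_0$ and $\gamma_0$, depending only on $n$, with the following property. Assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a pseudometric space. If every subset of at most $N_0$ points admits a $\lambda$-Lipschitz selection, then the whole space admits a $\gamma_0\lambda$-Lipschitz selection.*

## 3 SAM and its variants on nonsmooth losses

The following scheme contains (1) for every choice of directions. It also allows a different perturbed point for each summand.

> **Algorithm 1 (perturbed subgradient method).**
>
> **Step 0.** Fix $x^1$ and nonincreasing sequences $t_k>0$, $\rho_k\ge0$, $\varepsilon_k\ge0$ with $\sum t_k=\infty$.
>
> **Step 1.** For $k\ge1$, set $x^{k+1}=x^k-t_kg^k$ with any $g^k\in D^{\rho_k}(x^k)+\varepsilon_k\mathbb B$.

Put $\sigma_k=t_k+\rho_k+\varepsilon_k$ and $\sigma_\infty=\lim\sigma_k$.

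### 3.1 Constant radius

We start with a nonsmooth version of Example 3.4 of Khanh et al. (2024).

**Example 3.1.** Take $f(x)=|x|$, $x^1=0$, $d^k=-1$, $\rho_k=\rho$, and $\rho\ge t_k\downarrow0$. Then (1) reads $x^{k+1}=x^k-t_k\operatorname{sign}(x^k-\rho)$, so $x^k\to\rho$. The loss rises by $\rho$ and ends at distance $\rho$ from its only stationary value.

Up to a constant, this is the worst possible behavior.

**Theorem 3.2.** *Let Assumption 2.1 hold and let $K$ be a closed ball. There are $C,\bar\sigma>0$, depending only on $K$ and the pairs $(f_i,D_i)$, such that every run of Algorithm 1 has the following properties.*

**(i)** *If $x^k,\dots,x^l\in K$, then $f(x^l)\le f(x^k)+C\sigma_k$.*

**(ii)** *If the run stays in $K$ and $\sigma_\infty\le\bar\sigma$, then there is a stationary point $x^*\in K$ with*
$$\limsup_{k\to\infty}|f(x^k)-f(x^*)|\le C\sigma_\infty.$$

**(iii)** *In the setting of (ii), if $\sigma_\infty>0$, then $\|x^l-x^k\|^2\le C\sigma_\infty\sum_{i=k}^{l-1}t_i$ for all large $k$ and all $l>k$. If $\sigma_\infty=0$, every accumulation point is stationary.*

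The proof is in Appendix C.1.

**Remark 3.3.** If $\{f\le c\}$ is bounded and $f(x^1)<c$, then every run with sufficiently small $\sigma_1$ stays in this set. To see this, apply (i) inductively in a ball containing a neighborhood of the set.

### 3.2 Vanishing radius

**Theorem 3.4.** *Let Assumption 2.1 hold, and suppose that*
$$\sum_{k=1}^\infty t_k(t_k+\rho_k+\varepsilon_k)<\infty.$$
*Then every bounded run of Algorithm 1 converges to a stationary point.*

The proof is in Appendix C.2. No condition links the parameters to a KL exponent, and $f(x^k)$ may approach its limit from either side.

Next consider the usual mini-batch implementation. In epoch $k$, split $\{1,\dots,m\}$ into nonempty batches in any way and process them in any order. For the batch $B_\nu$, set

$$y^{\nu+1}=y^\nu+\vartheta(y^\nu-y^{\nu-1})-t_kg^\nu,\qquad g^\nu\in\sum_{i\in B_\nu}D_i(y^\nu+\rho_ku^\nu),\tag{4}$$

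where $\|u^\nu\|\le1$ and the momentum $\vartheta\in[0,1)$ is fixed.

**Corollary 3.5.** *Let Assumption 2.1 hold. Let $t_k$ and $\rho_k$ be nonincreasing, with $\sum t_k=\infty$ and $\sum t_k(t_k+\rho_k)<\infty$. Then every bounded sequence generated by (4) converges to a stationary point.*

The proof is in Appendix C.3.

## 4 Interpolation and exact radius conditions

Larger radii are allowed when the model fits the data.

**Assumption 4.1** (loss of order $p$). The number $p\ge1$ is rational and each $f_i$ is nonnegative. On every ball there is $C$ such that $\|g\|\le Cf_i(x)^{1-1/p}$ for all $g\in D_i(x)$. For $p=1$, the right side means $C$.

The main example is $f_i=|r_i|^p$, where $r_i$ is a locally Lipschitz subanalytic residual and $D_i$ is given by the chain rule. The squared loss of a ReLU network has order $2$.

**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold, and suppose that*
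$$\sum_{k=1}^\infty t_k\big((t_k+\rho_k)^p+\varepsilon_k\big)<\infty.$$
*Then every bounded run of Algorithm 1 with $\liminf f(x^k)=0$ converges to a global minimizer. The same holds for (4), with $\varepsilon_k=0$.*

The proof is in Appendices C.2 and C.3. The radius conditions in Theorems 3.4 and 4.2 cannot be weakened, even for the original SAM direction.

**Theorem 4.3.** *Let $p\ge1$ be rational. Let $t_k$ and $\rho_k$ be positive and nonincreasing, with*
$$\sum t_k=\infty,\qquad\sum t_k^2<\infty,\qquad\rho_k\to0,\qquad\sum t_k\rho_k^p=\infty.$$
*There are a locally Lipschitz, piecewise polynomial function $F\ge0$ on $\mathbb R^4$ and a nonempty open set of initial points with the following property. Every run of SAM on $f=F^p$ from this set is bounded, satisfies $f(x^k)\to0$, and does not converge.*

Here SAM uses the gradient of any active piece at a kink. Its direction $d^k$ is such a gradient of $F$, which gives the usual normalized direction wherever the gradient of $f$ is nonzero. The proof is in Appendix A.

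For $t_k=k^{-a}$ and $\rho_k=k^{-b}$, with $1/2<a\le1$ and $b>0$, convergence of bounded runs is therefore guaranteed exactly when $a+b>1$. For losses of order $p$ that tend to zero, it is guaranteed exactly when $a+pb>1$.

## 5 Discussion

### 5.1 Conclusion

For subanalytic losses, bounded runs of SAM converge without any smoothness assumption, under radius conditions that cannot be improved. At a small constant radius with vanishing stepsizes, the loss is controlled up to an error of optimal order.

### 5.2 Limitations

Boundedness is assumed, except in the setting of Remark 3.3, and the parameters must be monotone. The constants are not explicit and may depend badly on the dimension. We do not treat sampling with replacement, the necessity of $\sum t_k^2<\infty$, or the flatness of the limit.

Stationarity is relative to the fields $D_i$, and for backpropagation or finite sums it can be weaker than Clarke stationarity. The smooth results of Khanh et al. are not contained in ours, since they need neither definability nor square-summable stepsizes.

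## A Counterexample: proof of Theorem 4.3

**The function.** Let $\gamma$ be $2\pi$ divided by a large integer. Define a continuous, positively homogeneous function $H:\mathbb C\to\mathbb R$, invariant under rotation by $\gamma$, as follows. On the sector $0\le\arg h\le3\gamma/4$, set $H(h)=\operatorname{Re}(e^{-3i\gamma/2}h)$. On the sector $3\gamma/4\le\arg h\le\gamma$, let $H$ be real-linear.

The second piece takes the value $\cos(3\gamma/4)$ at $e^{3i\gamma/4}$ and the value $\cos(3\gamma/2)$ at $e^{i\gamma}$. Its gradient is therefore $1-\frac52i\gamma+O(\gamma^2)$. Fix $\gamma\le1/100$ so small that $H(h)\ge|h|/2$ and the gradient $c$ of each linear piece has these properties:

- **(a)** $0.9\le|c|\le1.1$, and $c$ makes an angle at most $4\gamma$ with every nonzero point of its sector.
- **(b)** $\arg c$ is within $\gamma/16$ of $\gamma/2$ modulo $\gamma$.

On $\mathbb C^2=\mathbb R^4$, put

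$$F(a,b)=H(\bar ab)+(|a|^2-1)^2.$$

The gradient of an active piece is $\big(\bar cb+4(|a|^2-1)a,\ ca\big)$. The set $\{F\le1/2\}$ is compact. Its only Clarke stationary points form the circle $\{|a|=1,\ b=0\}$. Indeed, (a) excludes $b\ne0$, and the first component then forces $|a|=1$.

Replacing $F$ by $F(\cdot/R)$ amounts to replacing $(t_k,\rho_k)$ by $(t_k/R^2,\rho_k/R)$. We may thus assume that $t_1+\rho_1$ is small. By Remark 3.3 and Theorem 3.2(iii), runs starting in $\{F<1/4\}$ stay in $\{F\le1/2\}$ and satisfy $f(x^k)\to0$.

**Nonconvergence.** Suppose that $x^k=(a_k,b_k)$ converges. By rotation invariance, we may assume that the limit is $(1,0)$. Let $(a_k',b_k')$ be the perturbed point. Set $h_k=\bar a_kb_k$ and $h_k'=\overline{a_k'}b_k'$, and let $c_k,c_k'$ be the gradients of $H$ used at these two points. With $\tau_k=pt_kF(a_k',b_k')^{p-1}$, the gradient formula gives

$$h_k'=h_k+\rho_k\big(c_k/|c_k|+o(1)\big),\qquad h_{k+1}=h_k-\tau_k\big(c_k'+o(1)\big).$$

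Take $k$ large. By (a), $|h_k'|\ge\rho_k/2$. Hence $C^{-1}t_k\rho_k^{p-1}\le\tau_k\le Ct_k$, so that

$$\sum\tau_k\rho_k=\infty,\qquad\sum\tau_k^2<\infty.$$

If $h_k\ne0$, its angle with $c_k'$ is at most $9\gamma$, again by (a). Thus $|h_{k+1}|^2\le|h_k|^2-\tau_k|h_k|+C\tau_k^2$, and consequently $\sum\tau_k|h_k|<\infty$.

By (b), there is $\delta>0$ such that $|h_k|\le\delta\rho_k$ places $\arg h_k'$ within $\gamma/8$ of $\gamma/2$ modulo $\gamma$. In that case $\arg c_k'-\arg h_k'\in[7\gamma/8,9\gamma/8]$. Therefore, for some $c_0>0$,

$$-\operatorname{Im}\big(\overline{c_k'}h_k'\big)\ge c_0\rho_k-C|h_k|.$$

For a large enough $C$, this inequality also holds when $|h_k|>\delta\rho_k$. The update of $a_k$ now gives

$$\begin{aligned}\arg a_{k+1}-\arg a_k&=-\tau_k\frac{\operatorname{Im}(\overline{c_k'}h_k')}{|a_k'|^2}+o(\tau_k\rho_k)+O(\tau_k^2)\\&\ge\tfrac12c_0\tau_k\rho_k-C\tau_k|h_k|-C\tau_k^2.\end{aligned}$$

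The right side sums to $+\infty$, which contradicts $a_k\to1$. ∎

## B Auxiliary Results

### B.1 Models and stratified fields

**Lemma B.1.** *Given finitely many definable families of subsets of $\mathbb R^d$, there is a definable family of closed sets $X\subset\mathbb R^{d'}$, stratified as in Theorem 2.3, in which $\mathbb R^d=\mathbb R^d\times\{0\}$ and all the given sets are unions of strata.*

*Proof.* Taking successive relative boundaries gives definable families of closed sets $Y^0\subset\dots\subset Y^d=\mathbb R^d$, with $\dim Y^j\le j$, such that each given set meets $Y^j\setminus Y^{j-1}$ in a relatively open and closed subset. Put $k_j=(d+1)(d-j)$. Using nested coordinate subspaces, set

$$W_j=\bigcup_{i\le j}Y^i\times\mathbb R^{k_i},\qquad X=W_d.$$

Apply Theorem 2.3 to $X$. The set $W_j$ consists of the points where $X$ has local dimension at least $k_j$. The closure of $X\setminus W_{d-1}$ is $\mathbb R^d$. Membership in these sets depends only on the local topological type. Hence they and $Y^j=W_j\cap\mathbb R^d$ are unions of strata. Since strata are connected, so are the given sets. ∎

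A *model* consists of $L$-Lipschitz functions $f_1,\dots,f_m$ on $\mathbb R^n$, possibly empty sets $D_i(x)\subset L\mathbb B$, and a finite definable partition $\mathcal P$ of $\mathbb R^n$ with the property in Theorem 2.2. In a *family of models*, the $f_i$ form definable families, while $n,m,L,\mathcal P$ are fixed. We always allow a constant to be subtracted from $f_1$.

Fix such a family and a closed ball $K$. In B.1–B.3, constants are uniform over the family. For $0\le\alpha(s)\le1$, an *$\alpha$-curve* is a Lipschitz curve in $K$ with

$$-\dot x(s)\in D^{\alpha(s)}(x(s))+\alpha(s)\mathbb B\quad\text{for almost every }s.$$

We write $\phi(s)=f(x(s))$.

Let $\hat x=(x,f_1(x),\dots,f_m(x))$. This lift is $L_1$-Lipschitz for a fixed $L_1\ge1$, and we call its image $\Gamma$. Apply Lemma B.1 in $\mathbb R^{n+m}$, with coordinates $(x,z)$, to the following sets:

- the graph $\Gamma$ and the sets $S\times\mathbb R^m$ for $S\in\mathcal P$;
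- the hyperplanes $\{z_i=0\}$ and $\{\sum z_i=0\}$;
- the lift of one marked point of $K$, treated as an additional parameter.

By uniform finiteness, the intersection of any $M^j$ with any affine subspace has at most $N$ isolated points, for a fixed $N$. Put $d_j(x)=\operatorname{dist}(\hat x,X^j)$ and $d_{-1}=\infty$. Note that $d_n=0$, because $\Gamma\subset X^n$.

Let $\mathcal V$ be the set of $1$-Lipschitz stratified fields, and let $\pi$ be the projection onto the $x$-coordinates. For $V\in\mathcal V$, write $v=\pi V$, let $w_i$ be its $z_i$-component, and put $Vf(x)=\sum_iw_i(\hat x)$. Then

$$\begin{gathered}w_i(\hat x)=\langle g,v(\hat x)\rangle\ \text{ for all }g\in D_i(x),\qquad\|V(\hat x)\|\le L_1\|v(\hat x)\|,\\|w_i(\hat x)|\le|f_i(x)|,\qquad|Vf(x)|\le|f(x)|.\end{gathered}\tag{5}$$

The first line holds because $V(\hat x)$ is the velocity of a $C^1$ curve in $\Gamma\cap(S\times\mathbb R^m)$ for some $S\in\mathcal P$. For the second line, let $\ell$ be a linear form on $\mathbb R^{n+m}$ whose kernel is a union of strata. Comparing a point $q$ with its projection onto that kernel gives

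$$|\ell(V(q))|\le|\ell(q)|.\tag{6}$$

Every $V\in\mathcal V$ vanishes at the marked point, so $\|V(\hat x)\|\le C$ on $K$. Also, $v(\hat x)$ and $w_i(\hat x)$ are Lipschitz in $x$. Thus (5) shows that, almost everywhere along an $\alpha$-curve,

$$|\langle v(\hat x(s)),\dot x(s)\rangle+Vf(x(s))|\le C\alpha(s)\quad\text{for all }V\in\mathcal V.\tag{7}$$

### B.2 A diameter and area estimate

For $q\in M^j$, let $P_q$ be the orthogonal projection of $\mathbb R^n$ onto $\pi(T_qM^j)$.

**Lemma B.2** (sheets). *There is $\theta>0$ with the following property. Let $j\ge1$ and $R=d_{j-1}(x_0)>0$. Then $X^j\cap\mathbb B(\hat x_0,\theta R)$ is covered by at most $N$ compact sets $Z\subset M^j\cap\mathbb B(\hat x_0,R/2)$, called sheets, such that:*

**(i)** *For $q,q'\in Z$ and $w\in T_qM^j$,*
$$\|w\|\le C\|\pi w\|,\qquad\|P_q-P_{q'}\|\le C\|q'-q\|/R,$$
$$\|q'-q\|\le C\|P_q\pi(q'-q)\|,\qquad\|(I-P_q)\pi(q'-q)\|\le C\|q'-q\|^2/R.$$

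**(ii)** *If $\hat x\in\mathbb B(\hat x_0,\theta R)$, some $q\in Z$ satisfies $P_q(x-\pi q)=0$ and $\|\hat x-q\|\le C\operatorname{dist}(\hat x,Z)$.*

For $j=0$, we take the points of $X^0$ as the sheets, with $R=\infty$ and $P_q=0$.

*Proof.* By (E), the tangent spaces at $q,q'\in M^j\cap\mathbb B(\hat x_0,R/2)$ are at distance at most $2\|q-q'\|/(\kappa R)$. Put $r=20L_1\theta R$ and work in $\mathbb B(\hat x_0,4r)$, with $\theta$ small. In this ball, $M^j$ coincides with the closed set $X^j$. Its tangent spaces are $O(\theta)$-close to one of them, say $T$.

Given a unit tangent vector $w$ at $q$, use (E) to extend $\kappa Rw/2$, and apply the second relation of (5) at $\hat x_0$. This gives $\|\pi w\|\ge1/(2L_1)$. The bound on $P_q-P_{q'}$ follows.

The orthogonal projection of $M^j$ onto $T$ is a local diffeomorphism, and lifting a path at most doubles its length. Let $U\subset T$ be the closed disc of radius $r$ centered at the projection of $\hat x_0$. Starting from any point of $X^j\cap\mathbb B(\hat x_0,\theta R)$, all segments to points of $U$ can be lifted inside $\mathbb B(\hat x_0,4r)$. The lifts form a $C^1$ graph $Z$ over $U$. Two such graphs are equal or disjoint. Each contributes an isolated point of $M^j$ in the fiber over the center of $U$, so there are at most $N$ graphs.

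Integrating along a lifted segment gives $\operatorname{dist}(q'-q,T_qM^j)\le C\|q'-q\|^2/R$ on $Z$. For small $\theta$, this yields the rest of (i), and in particular $\|q'-q\|\le4L_1\|\pi(q'-q)\|$.

For (ii), let $q_0\in Z$ be nearest to $\hat x$, at distance $d\le2\theta R$. Let $q$ minimize $\|x-\pi q\|$ on $Z$. Then $\|\pi(q-q_0)\|\le2d$, so $\|q-q_0\|\le8L_1d$. Thus $q$ lies over the interior of $U$, and the first-order condition is $P_q(x-\pi q)=0$. ∎

For a Lipschitz curve $x$ and an interval $I=[a,b]$, define

$$\Omega(I)=\big(\operatorname{diam}x(I)\big)^2+\sup_w\Big|\int_I\langle w(x(s))-w(x(a)),\dot x(s)\rangle\,ds\Big|,$$

where $w$ ranges over all $1$-Lipschitz maps $\mathbb R^n\to\mathbb R^n$.

**Lemma B.3.** *Let $x$ be a Lipschitz curve and $\chi$ an integrable function. Suppose that, almost everywhere, $|\langle v(\hat x(s)),\dot x(s)\rangle|\le\chi(s)$ for all $V\in\mathcal V$. Then*
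$$\Omega(I)\le CA(I),\qquad\text{where }A(I)=\int_I\chi(s)\,ds.$$

*Proof.* We prove the following statement by downward induction on $j$.

**$(S_j)$** For some $c_j\in(0,1]$, the estimate holds whenever $\operatorname{diam}\hat x(I)\le c_jd_{j-1}(x(a))$.

Statement $(S_{n+1})$ is trivial because $d_n=0$, and $(S_0)$ is the lemma.

Assume $(S_{j+1})$, and set $c=c_{j+1}$ and $c_j=c\theta/2$. Let $I$ be as in $(S_j)$, with $R=d_{j-1}(x(a))>0$. Let $Z_1,\dots,Z_{N'}$ be the sheets at $x(a)$. Call a subinterval $J\subset I$ *$l$-clear* if

$$\operatorname{diam}\hat x(J)\le c\operatorname{dist}(\hat x(J),Z_i)\quad\text{for all }i>l.$$

This property passes to subintervals, and $I$ is $N'$-clear. The part of $X^j$ outside the sheets is at distance at least $\theta R/2$ from the lifted curve. Hence $(S_{j+1})$ applies to $0$-clear intervals. Since $N'\le N$, it suffices to deduce the estimate for $l$-clear intervals from the estimate for $(l-1)$-clear ones.

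*Subdivision.* Let $J$ be $l$-clear but not $(l-1)$-clear. Put $Z=Z_l$ and $d=\operatorname{diam}\hat x(J)>0$. Every point of $\hat x(J)$ is within $Cd$ of $Z$.

Fix $0<\eta<d/2$ and let $s_0$ be the left endpoint of $J$. Given $s_i$, put

$$x_i=x(s_i),\qquad r_i=\max\{\eta,\tfrac c4\operatorname{dist}(\hat x_i,Z)\}.$$

Let $s_{i+1}$ be the first later time at which $\|\hat x(s)-\hat x_i\|=r_i$, or the right endpoint of $J$ if there is none. This gives finitely many pieces $J_i$.

A piece with $r_i>\eta$ is $(l-1)$-clear. A piece with $r_i=\eta$ has $\Omega(J_i)\le3\eta\operatorname{length}x(J_i)$. In both cases,

$$\Omega(J_i)\le CA_i,\qquad A_i:=A(J_i)+\eta\operatorname{length}x(J_i).$$

There are at least two pieces, since otherwise $J$ would be $(l-1)$-clear. Each piece except the last has $r_i^2\le C\Omega(J_i)$, and $r_{i+1}\le2r_i$. Writing $A'=\sum A_i$, we obtain $\sum r_i^2\le CA'$.

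*Projection onto the sheet.* Choose $q_i\in Z$ for $x_i$ by Lemma B.2(ii). The four points $\hat x_i,\hat x_{i+1},q_i,q_{i+1}$ are within $Cr_i$ of each other. For a $1$-Lipschitz map $W:X\to\mathbb R^n$, put $b_i=\langle W(q_i),x_i-\pi q_i\rangle$. The definition of $\Omega(J_i)$ gives

$$\int_{J_i}\langle W(\hat x),\dot x\rangle\,ds=\langle W(q_i),\pi(q_{i+1}-q_i)\rangle+b_{i+1}-b_i+O(A_i+r_i^2).\tag{8}$$

If $W=\pi V$ with $V\in\mathcal V$, then every $b_i$ vanishes. When $j\ge1$, use (E) to choose $V(q_i)$ of length $\kappa R/2$, with $\pi V(q_i)$ in the direction of $P_{q_i}\pi(q_{i+1}-q_i)$. Then (8) and Lemma B.2(i) give $R\|q_{i+1}-q_i\|\le C(A_i+r_i^2)$. Since $d\le R$,

$$d\sum_i\|q_{i+1}-q_i\|\le CA'.\tag{9}$$

When $j=0$, all the $q_i$ coincide and (9) is trivial.

We have $\|q_i-q_0\|\le Cd$, so (9) gives $\|q_i-q_0\|^2\le CA'$. The lift of the $i$th piece is within $Cr_i$ of $q_i$. Hence $d^2\le CA'$.

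Finally, let $w$ be $1$-Lipschitz with $w(x_0)=0$, and sum (8) for $W=w\circ\pi$. The first terms total $O(A')$ by (9), because $\|W(q_i)\|\le Cd$. The terms $b_i$ telescope to $O(d^2)$. Thus $\Omega(J)\le CA'$, and we let $\eta\to0$. ∎

Applying (5), (7) and Lemma B.3 to $f-c$ gives the following estimate.

**Corollary B.4.** *For every $\alpha$-curve and every $c\in\mathbb R$,*
$$\Omega(I)\le C\int_I\big(|\phi(s)-c|+\alpha(s)\big)\,ds.\tag{10}$$

### B.3 The loss is almost nonincreasing

We first show that an increase much larger than $\alpha$ must contain a much faster increase of comparable size. We then show that this cannot repeat indefinitely.

**Lemma B.5.** *Let $x_k:[0,T_k]\to K$ be $\alpha_k$-curves of models in the family, with $\alpha_k$ constant. Suppose that*
$$0=\phi_k(0)\le\phi_k(s)\le\phi_k(T_k)=\Delta_k,\qquad\Delta_k>0,\qquad\alpha_k=o(\Delta_k),\qquad\sup_k\Delta_kT_k<\infty.$$
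*Then, along a subsequence, there are intervals of length $o(T_k)$ over which $\phi_k$ increases by at least a fixed positive multiple of $\Delta_k$.*

*Proof.* Put $r_k=\sqrt{\Delta_kT_k}$ and $\mu_k=\sqrt{\Delta_k/T_k}$. Both sequences are bounded, the second because the $\phi_k$ are uniformly Lipschitz. For $s\in[0,1]$, define

$$\xi_k(s)=\frac{x_k(T_ks)-x_k(0)}{r_k},\qquad\psi_k(s)=\frac{\phi_k(T_ks)}{\Delta_k},\qquad Y_k=(\xi_k,\psi_k).$$

Suppose that the conclusion fails. Then

$$\omega(\tau):=\limsup_k\sup_{0\le b-a\le\tau}\big(\psi_k(b)-\psi_k(a)\big)\to0\quad\text{as }\tau\downarrow0.\tag{11}$$

We will show that a limit of the $\psi_k$ is nonincreasing, contradicting $\psi_k(0)=0$ and $\psi_k(1)=1$.

*Step 1: an extra variable.* The functions $F(x,y)=f(x)-\mu y$, with $\mu$ bounded and $-\mu y$ regarded as an additional summand, form a family of models on $\mathbb R^{n+1}$. Take its stratification for $\mu=\mu_k$, with marked point $(x_k(0),0)$. Translate the lift of this point to the origin and divide all lengths by $r_k$. Denote the rescaled skeleta by $X_k^j$, and the point of the rescaled graph above $Y_k(s)$ by $\hat Y_k(s)$. Property (E) and Lemma B.2 are invariant under this rescaling.

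Fix $a<b$. In the original time $T_ks$, the curve

$$\big(x_k(T_ks),\ r_k(\psi_k(a)+s-a)\big),\qquad s\in[a,b],$$

is an $\alpha_k$-curve of $F$ in a fixed ball, because its last coordinate has velocity $\mu_k$. Along it, $F=\Delta_k(\psi_k(s)-\psi_k(a)-(s-a))$. Put

$$\zeta_k=\big(\xi_k(b)-\xi_k(a),\ b-a\big),\qquad e_k(a,b)=\operatorname{osc}_{[a,b]}\psi_k+(b-a)+\alpha_k/\Delta_k.$$

By (5), (7) and (10), every $1$-Lipschitz stratified field $V$ of the rescaled stratification satisfies

$$\big(\operatorname{diam}\xi_k([a,b])\big)^2+|\langle\pi V(\hat Y_k(a)),\zeta_k\rangle|\le C(b-a)e_k(a,b).\tag{12}$$

Here $\pi$ projects onto $\mathbb R^{n+1}$.

*Step 2: limits.* By (12), a subsequence of $\xi_k$ converges uniformly to some $\xi$. We may also assume that $\psi_k$ converges on the rationals. By (11), that limit has one-sided limits everywhere, and they differ at only countably many points. At all other points, (11) forces $\psi_k$ to converge. After a further extraction, $\psi_k\to\psi$ pointwise on $[0,1]$, and

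$$\psi(b)-\psi(a)\le\omega(b-a)\quad\text{for }a\le b.\tag{13}$$

The function $\psi$ has only countably many discontinuities. Applying (11) on the cells of a fine grid gives

$$\limsup_ke_k(a,b)\le e(a,b):=\operatorname{osc}_{[a,b]}\psi+(b-a).$$

By Arzelà–Ascoli, we may assume that the rescaled lifting maps and the functions $\operatorname{dist}(\cdot,X_k^j)$ converge locally uniformly. Then $\hat Y_k\to\hat Y$ pointwise, and $\hat Y$ is a Lipschitz image of $Y=(\xi,\psi)$.

*Step 3: restriction to one sheet.* Let $S$ be the set of points of $(0,1)$ that have no neighborhood on which $\psi$ is nonincreasing. By (13), if $\psi$ is nonincreasing on an open interval, it is nonincreasing on its closure. Thus $S$ is nonempty, relatively closed, and without isolated points. The set $S_0$ of continuity points of $\psi$ in $S$ is therefore dense in $S$.

Let $j$ be the least index such that $\operatorname{dist}(\hat Y_k(s),X_k^j)\to0$ for every $s\in S_0$. Choose $s_0\in S_0$ with $\lim_k\operatorname{dist}(\hat Y_k(s_0),X_k^{j-1})>0$. From now on, constants may depend on this limit.

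Take the sheets at $\hat Y_k(s_0)$. Along a subsequence, they converge in the Hausdorff metric, together with their maps $q\mapsto P_q$. If $j=0$, discard the points that escape to infinity. The finitely many closed limit sheets contain $\hat Y(s)$ for all $s\in S_0$ near $s_0$. Since $\hat Y$ is continuous on $S_0$, there is an open interval $U$ meeting $S_0$ such that $\hat Y(S_0\cap U)$ lies in one limit sheet.

For $a\in S_0\cap U$, write $Q_a=P_{\hat Y(a)}$. This projection depends continuously on $a$. For $b>a$, put $\zeta=(\xi(b)-\xi(a),b-a)$ and $\Xi=Y(b)-Y(a)$. Apply (E) at points of the sheets tending to $\hat Y(a)$, and pass to the limit in (12). This gives

$$\big(\operatorname{diam}\xi([a,b])\big)^2+\|Q_a\zeta\|\le C(b-a)e(a,b).\tag{14}$$

If also $b\in S_0\cap U$, Lemma B.2(i) gives

$$\|(I-Q_a)\Xi\|\le C\|\Xi\|^2.\tag{15}$$

*Step 4: monotonicity.* The vector $(0,1)$ is not in the range of $Q_a$. Otherwise (14) would give $1\le Ce(a,b)$, whereas $e(a,b)\to0$ as $b\downarrow a$. Shrink $U$ around a point of $S_0$, so that $\|(I-Q_a)(0,1)\|$ is bounded below and $\|\Xi\|$ is small. Then (15) implies

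$$|\psi(b)-\psi(a)|\le C\|\xi(b)-\xi(a)\|\quad\text{for }a,b\in S_0\cap U.$$

Take $a<b$ in $S_0\cap U$. On the closure of each component of $(a,b)\setminus S$, the function $\psi$ is nonincreasing. By (13) and the density of $S_0$, its value at the left endpoint is at most $\sup_{S_0\cap[a,b]}\psi$. Likewise, its value at the right endpoint is at least $\inf_{S_0\cap[a,b]}\psi$. The remaining points of $S\cap(a,b)$ are limits of $S_0$ from both sides and obey the same two bounds. Hence

$$\operatorname{osc}_{[a,b]}\psi=\operatorname{osc}_{S_0\cap[a,b]}\psi\le C\operatorname{diam}\xi([a,b])\le C\sqrt{(b-a)e(a,b)}.$$

It follows that $e(a,b)$, $\|\zeta\|$ and $\|\Xi\|$ are all $O(b-a)$. By (14) and (15),

$$\begin{aligned}\|\xi(b)-\xi(a)\|^2+(b-a)\big(\psi(b)-\psi(a)\big)&=\langle\Xi,\zeta\rangle\\&\le\|\Xi\|\,\|Q_a\zeta\|+\|(I-Q_a)\Xi\|\,\|\zeta\|\\&\le C(b-a)^3.\end{aligned}$$

Thus $\psi(b)-\psi(a)\le C(b-a)^2$ for $a<b$ in $S_0\cap U$.

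This inequality extends to all $s<s'$ in $U$. It is clear if $(s,s')$ misses $S$. Otherwise, let $a$ and $b$ tend to the infimum and supremum of $S_0\cap(s,s')$, and use (13) together with monotonicity on the two remaining intervals. Summing the inequality over fine partitions shows that $\psi$ is nonincreasing on $U$. This contradicts $U\cap S\ne\emptyset$. ∎

**Proposition B.6.** *There is $C$ such that every $\alpha$-curve with constant $\alpha$ satisfies*
$$\phi(b)\le\phi(a)+C\alpha\quad\text{for all }a\le b.$$

*Proof.* Suppose not. After subtracting constants and restricting time intervals, we get models and $\alpha_k$-curves along which $\phi_k$ runs from $0$ to $\Delta_k>0$ within $[0,\Delta_k]$, with $\alpha_k=o(\Delta_k)$. Fix their stratifications. We suppress the index $k$.

An *ascent* is a choice, along a subsequence, of subintervals $[a,b]$ on which $\phi(a)\le\phi\le\phi(b)$ and for which $(\phi(b)-\phi(a))/\Delta$ is bounded away from zero. Put $r=\operatorname{diam}x([a,b])>0$. The ascent has *rank at least $j$* if $d_{j-1}(x(a))/r\to\infty$.

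Every ascent has rank at least $0$, and none has rank at least $n+1$. Choose an ascent of maximal rank $j$, and put $x_*=x(a)$. Maximality gives $d_j(x_*)=O(r)$. We will construct an ascent of higher rank.

*Step 1: a field that crosses one level.* Let $\mu=\Delta/k$. Apply Lemma B.1 in $\mathbb R^{d'}\times\mathbb R$, with last coordinate $y$, to the sets $M^i\times\mathbb R$, the line $\{\hat x_*\}\times\mathbb R$, the hyperplane $\{\sum z_i=\mu y\}$, and the origin.

The new $0$-skeleton has a bounded number of points. Hence there is a level $c$ in the middle half of $[\phi(a),\phi(b)]$ such that $(\hat x_*,c/\mu)$ is at distance at least $C^{-1}\Delta/\mu$ from that skeleton. By (E), some $1$-Lipschitz stratified field takes the value $(0,\lambda\Delta/\mu)$ at this point, where $\lambda>0$ is independent of $k$.

Write the restriction of this field to $X\times\{c/\mu\}$ as $(E,u)$. Then $E\in\mathcal V$ and $E(\hat x_*)=0$. The argument for (6) gives $|Ef-\mu u|\le|f-c|$ on $\Gamma$. Along the curve, $|\mu u-\lambda\Delta|\le L_1\mu r=o(\Delta)$. Therefore

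$$|Ef(x(s))-\lambda\Delta|\le|\phi(s)-c|+o(\Delta)\quad\text{on }[a,b].\tag{16}$$

*Step 2: a thin band is crossed away from $X^j$.* Fix a small $\delta>0$. The constants below do not depend on $\delta$ or $k$. Choose an ascent $I'=[a',b']\subset[a,b]$ on which $\phi$ runs from $c$ to $c+\delta\Delta$. Put

$$T=b'-a',\qquad r'=\operatorname{diam}x(I'),\qquad\ell=d_j(x(a')).$$

Let $q\in X^j$ be nearest to $\hat x(a')$. Then $\|q-\hat x_*\|=O(r)$. Consequently $q\in M^j$, $\|E(q)\|=O(r)$, and $\operatorname{dist}(q,X^{j-1})/r\to\infty$.

By (E), we can write $E(q)=\nu V(q)$ with $V\in\mathcal V$ and $\nu\to0$. If $j=0$, then $E(q)=0$ and we take $\nu=0$. The field $\tilde E=E-\nu V$ is $2$-Lipschitz for large $k$ and vanishes at $q$. Using (7), (16) and $|Vf|\le|f|\le\Delta$ along the curve, we get

$$\langle\pi\tilde E(\hat x),\dot x\rangle\le-(\lambda-\delta-o(1))\Delta\quad\text{on }I'.$$

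Integration gives

$$(\lambda-\delta-o(1))\Delta T\le2\ell r'+C\Omega(I').$$

On the other hand, (10) gives $r'^2\le\Omega(I')\le C\delta\Delta T$ for large $k$. For small $\delta$, we conclude that $\Delta T\le C\ell r'$, and hence that $r'\le C\delta\ell$. Decreasing $\delta$ if necessary, we obtain

$$0<\Delta T\le C\ell^2,\qquad d_j(x(s))\ge\ell/2\quad\text{on }I'.$$

*Step 3: a higher rank.* Since $\ell=O(r)$ is bounded, Lemma B.5 applies on $I'$. After restricting the intervals it provides, we get an ascent $I''\subset I'$ of length $o(T)$. By (10),

$$\big(\operatorname{diam}x(I'')\big)^2=o(\Delta T)=o(\ell^2).$$

This ascent has rank at least $j+1$, a contradiction. ∎

### B.4 Time spent near a level

We return to Assumption 2.1. Let $\Pi$ be the projection onto the ball $K+2\mathbb B$. The functions $f_i\circ\Pi$, with the fields $D_i$ in the interior of this ball and the empty set elsewhere, form a model by Theorem 2.2.

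In this subsection, either $p=1$ with no further assumption, or Assumption 4.1 holds. In the latter case, $f_i^{1/p}$ is Lipschitz on balls. This follows by applying (3) along segments to $(f_i+\tau)^{1/p}$ and letting $\tau\downarrow0$.

**Lemma B.7.** *There are $\delta_1,h_0,\beta\in(0,1)$ and $C$ with the following property. For $0<|h|\le h_0$, there is a $C$-Lipschitz map $E:\mathbb R^n\to\mathbb R^n$ such that*
$$\|E(x)\|\le|h|^\beta\quad\text{and}\quad\langle g,E(x)\rangle\ge|h|$$
*whenever $x\in K$, $|f(x)-h|\le\delta_1|h|$ and $g\in D^{\delta_1|h|^{1/p}}(x)$.*

*Proof.* Treat the two signs of $h$ separately. For $\delta,|h|\in(0,1)$, let $\mathcal M(\delta,h)$ be the set of tuples $(x,(x_i,g_i)_{i\le m})$ such that

$$x\in K,\qquad|f(x)-h|\le\delta|h|,\qquad\|x_i-x\|\le\delta|h|^{1/p},\qquad g_i\in D_i(x_i).$$

Give this set the pseudometric $\|x-x'\|$. Its elements satisfy

$$\|g_i\|\le C|h|^{1-1/p},\qquad\Big|\sum_if_i(x_i)-h\Big|\le C\delta|h|.\tag{17}$$

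Consider a list of $N_0$ elements, indexed by a superscript $l$, where $N_0$ comes from Theorem 2.4. Define its *size* as the infimum of $\max_l\|v^l\|$ over all vectors satisfying

$$\|v^l-v^{l'}\|\le\delta^{-1}\|x^l-x^{l'}\|,\qquad\Big\langle\sum_ig_i^l,v^l\Big\rangle\ge|h|.\tag{18}$$

Replace the size by $1$ if it exceeds $1$ or if (18) is infeasible. Let $\eta(\delta,h)$ be the supremum of the sizes, with value $0$ if there are no lists. This function is definable. Wherever lists exist, choose one of size at least $\eta/2$, definably in $(\delta,h)$.

Apply (2) to the coordinates of $x^l-x^{l'}$ and $x_i^l-x^l$, and to $\sum_if_i(x_i^l)-h$. The resulting constant $M$ is independent of $\delta$. For fixed $\delta$ and small $|h|$, put $v^l=2|h|\,\partial_hx^l$. Since $x^l$ is bounded and definable, $v^l\to0$ as $h\to0$. Also, $\|v^l-v^{l'}\|\le2M\|x^l-x^{l'}\|$.

By (3), (2) and (17),

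$$\Big\langle\sum_ig_i^l,\partial_hx^l\Big\rangle=\partial_h\sum_if_i(x_i^l)-\sum_i\langle g_i^l,\partial_h(x_i^l-x^l)\rangle=1+O(M\delta).$$

The chain rule holds here for all small $|h|$, because its exceptional set is definable and null, hence finite.

Thus (18) holds for a sufficiently small fixed $\delta=\delta_1$, and so $\eta(\delta_1,h)\to0$. Polynomial boundedness gives $\eta(\delta_1,h)<|h|^\beta$ for some $\beta\in(0,1)$ and all small $|h|$.

Apply Theorem 2.4 on $\mathcal M(\delta_1,h)$ to the sets

$$\Big\{v:\ \|v\|\le|h|^\beta,\ \Big\langle\sum_ig_i,v\Big\rangle\ge|h|\Big\}.$$

The resulting selection is $\gamma_0/\delta_1$-Lipschitz, so it depends only on $x$. Extend it to $\mathbb R^n$ by Kirszbraun's theorem. The inequality for $g$ passes to convex hulls. ∎

Now consider a Lipschitz curve in $K$ satisfying

$$-\dot x(s)\in D^{\varrho(s)}(x(s))+\varepsilon(s)\mathbb B,\tag{19}$$

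where $\varrho$ and $\varepsilon$ are nonincreasing. Put $\Theta(s)=\varrho(s)^p+\varepsilon(s)$.

**Lemma B.8.** *There are $\delta\in(0,1)$, $\Lambda$ and $C$, independent of the curve, such that for $0<|h|\le h_0$ the set*
$$\{s:\ \Lambda\Theta(s)\le|h|,\ \ |\phi(s)-h|\le\delta|h|/2\}$$
*has diameter at most $C|h|^{2\beta-1}$.*

*Proof.* First let $I=[a,b]$ be an interval on which $|\phi|\le2|h|$ and $\Lambda\Theta\le|h|$, with $\Lambda$ large. We claim that

$$\phi(b)-\phi(a)\le C\Lambda^{-1/p}|h|,\qquad\Omega(I)\le C|I|\Big(\sup_I|\phi-h|+\Lambda^{-1/p}|h|\Big).\tag{20}$$

For $p=1$, these are Proposition B.6 and (10).

For $p>1$, only $h>0$ matters. Put $G=h^{1-1/p}$. The functions $\min\{f_i\circ\Pi,4h\}/G$ are Lipschitz uniformly in $h$. Give them the fields $D_i/G$ at interior points of $K+2\mathbb B$ where $f_i<4h$, and the empty set elsewhere. They form a family of models. For large $\Lambda$, we have $f_i<4h$ on $\mathbb B(x(s),\varrho(s))$ for all $s\in I$. Hence $s\mapsto x(s/G)$ is an $\alpha$-curve of this model, with $\alpha=\Lambda^{-1/p}h^{1/p}$. Proposition B.6 and (10) again give (20).

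Choose $\delta\le\delta_1$ small. Then choose $\Lambda\ge2$ so large that $\max\{1,C\}\Lambda^{-1/p}<\delta/2$. Let $a<b$ belong to the set in the lemma. The first bound in (20) forces $|\phi-h|\le\delta|h|$ throughout $I=[a,b]$. Indeed, leaving this band through its top, or returning from its bottom, would require an increase of at least $\delta|h|/2$ within the band.

The second bound in (20) now gives $\Omega(I)\le C\delta|h||I|$. With the field $E$ of Lemma B.7,

$$\tfrac12|h||I|\le-\int_I\langle E(x),\dot x\rangle\,ds\le|h|^\beta\,\Omega(I)^{1/2}+C\Omega(I).$$

For small $\delta$, the last term is absorbed into the left side. This leaves $|h||I|\le C|h|^{2\beta}$. ∎

## C Proofs of the Convergence Theorems

Interpolate the iterates linearly at the times $s_k=\sum_{i<k}t_i$. While the iterates lie in $K$ and $\sigma_k\le1$, the vectors $g^k$ are bounded by a constant $C_0$. The interpolation then satisfies (19), with

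$$\varrho(s)=\rho_k+C_0t_k,\qquad\varepsilon(s)=\varepsilon_k\qquad\text{for }s_k\le s<s_{k+1}.$$

Once $\sigma_k$ is small enough, it is an $\alpha$-curve with $\alpha=\varrho+\varepsilon\le C\sigma_k$.

### C.1 Proof of Theorem 3.2

For small $\sigma_k$, assertion (i) is Proposition B.6. For larger $\sigma_k$, it follows from the boundedness of $f$ on $K$.

Now let the run stay in $K$. For each $c\in f(K)$, apply Lemma B.8 to $f-c$ with $p=1$, obtaining $h_0(c)$ and $\Lambda(c)$. Finitely many intervals $(c_i-h_0(c_i),c_i+h_0(c_i))$ cover $f(K)$. This cover does not depend on the run.

Let $\phi_*$ be an accumulation value of $\phi$, lying in the $i$th interval. If $|\phi_*-c_i|>\Lambda(c_i)\lim\Theta$, then the set in Lemma B.8 with $h=\phi_*-c_i$ would be unbounded. Hence $|\phi_*-c_i|\le C\sigma_\infty$. Proposition B.6 gives $\limsup\phi\le\liminf\phi+C\sigma_\infty$. Therefore

$$\limsup_{s\to\infty}|\phi(s)-c_i|\le C\sigma_\infty.\tag{21}$$

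Together with (10), this proves the displacement bound in (iii).

Let $\bar x$ be an accumulation point of the run. Consider time intervals of length one that start at iterates tending to $\bar x$. By (10) and (21), the corresponding arcs have diameter at most $C\sqrt{\sigma_\infty}+o(1)$. Averaging (19) over these intervals gives

$$\operatorname{dist}\big(0,D^\nu(\bar x)\big)\le\nu\quad\text{for every }\nu>C\sqrt{\sigma_\infty}.\tag{22}$$

The $D_i$ are locally bounded and have closed graphs. If $\sigma_\infty=0$, (22) therefore shows that $\bar x$ is stationary. This completes (iii).

Suppose that the level $c_i$ contains no stationary point of $K$. By compactness, there is $\nu_i>0$ such that no $x\in K$ satisfies both $|f(x)-c_i|\le\nu_i$ and $\operatorname{dist}(0,D^{\nu_i}(x))\le\nu_i$. There are only finitely many $c_i$. For small enough $\bar\sigma$, (21) and (22) thus exclude every such level. This proves (ii). ∎

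### C.2 Proofs of Theorems 3.4 and 4.2

Take $p=1$ for Theorem 3.4. In both theorems, summability, monotonicity and $\sum t_k=\infty$ give $\sigma_\infty=0$ and $\int^\infty\Theta<\infty$. By Theorem 3.2, $\phi$ converges. Its limit is zero in Theorem 4.2, and in Theorem 3.4 we subtract the limit from $f$.

The bands $|\phi-h|\le\delta|h|/2$, for $h=\pm h_0(1-\delta/2)^l$ and $l\ge0$, cover the range $0<|\phi|\le h_0$. Consider a time $s$ in the band around $h$. If $|h|<\Lambda\Theta(s)$, then $|\phi(s)|\le2\Lambda\Theta(s)$. Otherwise $s$ belongs to a set of measure at most $C|h|^{2\beta-1}$, by Lemma B.8. Hence, for large $a$,

$$\int_a^\infty|\phi|\,ds\le2\Lambda\int_a^\infty\Theta\,ds+C\sum_{l\ge0}\big(h_0(1-\delta/2)^l\big)^{2\beta}<\infty.$$

We next check that $\chi=C(|\phi|+\Theta)$ is admissible in Lemma B.3. For $p=1$, this follows from (5) and (7). For $p>1$, take $V\in\mathcal V$ and $g\in D_i(x')$ with $\|x'-x\|\le\varrho$. By (5), Assumption 4.1 and the Lipschitz continuity of $f_i^{1/p}$,

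$$|\langle g,v(\hat x)\rangle|\le f_i(x')+C\varrho f_i(x')^{1-1/p}\le C\big(f_i(x)+\varrho^p\big).$$

Taking convex combinations, summing over $i$, and adding the error term proves the claim.

Lemma B.3 now gives

$$\big(\operatorname{diam}x([a,\infty))\big)^2\le C\int_a^\infty(|\phi|+\Theta)\,ds\to0\quad\text{as }a\to\infty.$$

Thus the iterates converge. The limit is stationary by Theorem 3.2(iii). In Theorem 4.2 it has zero loss, so it is a global minimizer. ∎

### C.3 Reshuffling and momentum

We use the standard change of variable for the heavy-ball method (see, for example, Ghadimi et al., 2015):

$$z^\nu=y^\nu+\frac{\vartheta}{1-\vartheta}(y^\nu-y^{\nu-1}),\qquad z^{\nu+1}=z^\nu-\frac{t_k}{1-\vartheta}g^\nu.$$

Along a bounded run, the $g^\nu$ are bounded. Unrolling (4) shows that, throughout epoch $k$,

$$\|y^\nu-y^{\nu-1}\|\le C\tau_k,\qquad\tau_k:=t_{\lceil k/2\rceil}+\vartheta^{k/2}.$$

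Let $x^k$ be the value of $z^\nu$ at the start of epoch $k$. Each epoch has at most $m$ steps and uses every summand exactly once. All its evaluation points lie within $\rho_k+C\tau_k$ of $x^k$. Hence $x^k$ is a bounded run of Algorithm 1, with stepsizes $t_k/(1-\vartheta)$ and nonincreasing radii $\rho_k+C\tau_k$.

Since $t_k$ is nonincreasing,

$$\sum_kt_k\tau_k^p\le C\sum_kt_k^{1+p}+C<\infty.$$

Moreover, $\|y^\nu-x^k\|\le C\tau_k\to0$ during epoch $k$. With $p=1$, Theorem 3.4 gives Corollary 3.5. With general $p$, the part of Theorem 4.2 proved in C.2 gives its assertion for (4). ∎
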